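\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\bacid}{\textsc{BACID}}
\newcommand{\olbacid}{\textsc{OLBACID}}
\newcommand{\colbacid}{\textsc{COLBACID}}

\title{Contextual Learning to Defer under Congestion:\\ A Short Proof by Pricing and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI classifier that defers jobs to human reviewers learns only from the jobs it defers, and only after they have waited in a queue. Lykouris and Weng modeled this feedback loop. Their main theorem bounds the regret of their algorithm, \colbacid, independently of the number of job types when expected losses are linear in $d$ features. Its proof uses about twenty lemmas.

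We give a proof from three short lemmas, for the same algorithm with the same parameters. The first uses congestion prices to reduce the whole regret to counts of uncertain admitted jobs. The second bounds these counts, for any order of service, by a pigeonhole argument on determinants. The third is the standard confidence bound for ridge regression.

Our bound is sharper than the one the original argument delivers. With horizon $T$ and $G$ groups of types, it implies the originally printed bound whenever $G\ge\ln T$. For smaller $G$, one must replace $G$ by $\ln T$ in that bound; we give an instance showing that it is false otherwise. The same reduction recovers the other two regret upper bounds of Lykouris and Weng and improves one of them.
\end{abstract}

\section{Introduction}
Many platforms let an AI model decide on each incoming job and send a small share of the jobs to human reviewers. A review corrects one decision and provides a label for training. It also takes time, so every deferred job delays the labels of the jobs behind it. The feedback delays are therefore correlated, and they depend on the learner's own actions.

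Lykouris and Weng \cite{LW25} introduced a model of this pipeline and three algorithms for it: \bacid\ for known cost distributions, \olbacid\ for $K$ unknown ones, and \colbacid\ for types described by $d$ features. Their main theorem \cite[Section~5.3]{LW25} states that the regret of \colbacid\ is at most a constant times
\begin{equation}\label{eq:printed}
\Delta T+\Gamma+d\sqrt{GT\ln T},\qquad\text{where}\quad
\Gamma=\min\Big(\frac{d^{5/2}\ln^2T}{\eta^2},\ d^{5/6}(T\ln T)^{2/3}\Big).
\end{equation}
Here $T$ is the horizon, $G$ is the number of groups into which types are aggregated, $\Delta$ is the spread of service rates within a group, and $\eta$ is the classification margin.

Their proof splits the loss into classification, idiosyncrasy and delay terms. It bounds the second term by a Lagrangian, compares this with the Lagrangian of an auxiliary policy, and splits the difference into admission and scheduling regret. It then uses first-come-first-serve scheduling to reduce each group to a problem with a fixed delay, which it solves by perturbing inverse Gram matrices. This leads us to ask:
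\begin{center}
\emph{How little do we need to know about the review queue\\ in order to bound the cost of learning through it?}
\end{center}

\subsection{Methodological contributions}
We show that the learning analysis needs only a bound on the number of waiting jobs. The complete proof of the main theorem is in Sections~\ref{sec:price} and~\ref{sec:context}. The only outside result it uses is the confidence ellipsoid of \cite{APS11}, which the original proof also uses.

\paragraph{Pricing congestion.}
We charge a job a price when it joins the queue and refund a price when it leaves. Two one-period inequalities and a telescoping sum then handle classification, admission, scheduling and aggregation together (Lemma~\ref{lem:price}). No auxiliary policy is needed. What remains is to count the admitted jobs with a large confidence radius.

\paragraph{Counting uncertain jobs.}
If at most $D$ jobs ever wait, then out of any $D+m$ admitted jobs, at least $m$ have been reviewed by the end of the period in which the last one arrives. If all of them were uncertain, these reviews multiply the determinant of the Gram matrix by a large factor, which cannot happen often (Lemma~\ref{lem:count}). This argument replaces the reduction to fixed delays, the matrix perturbation, the sum over groups and the elliptical potential lemma. It also counts the label-driven admissions.

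\paragraph{Strength of the guarantee.}
Theorem~\ref{thm:main} bounds the regret of \colbacid\ by a constant times
\begin{equation}\label{eq:ours}
\Delta T+\Gamma+d^{3/4}\sqrt{GT\ln T}+d\sqrt T\ln T .
\end{equation}
This gives \eqref{eq:printed} with $\max(G,\ln T)$ in place of $G$. No proof can avoid that change: Proposition~\ref{prop:lower} exhibits regret $\Omega(d\sqrt T\ln T)$ with $\Delta=0$, $\eta=1/4$ and any $G\le\ln T$, so \eqref{eq:printed} fails as printed for small $G$.

The cause is a dropped logarithm. The bound on admission regret in \cite[Section~5.5]{LW25} contributes a term of order $d\sqrt{GT}\ln T$, which is then recorded as $d\sqrt{GT\ln T}$. Each of the last two terms of \eqref{eq:ours} is at most $d\sqrt{GT}\ln T$. The $\tilde O$ form of the theorem and its worst-case corollary (our Corollary~\ref{cor:worst}) hold exactly as stated in \cite{LW25}.

We also recover the guarantee for \bacid, and we improve the term $K\sqrt{T\ln T}$ in the guarantee for \olbacid\ to $\sqrt{KT\ln T}$ (Theorem~\ref{thm:finite}).

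\subsection{Related work}
\paragraph{Learning to defer with congestion.}
The model and the algorithms are those of \cite{LW25}, whose proof is the only earlier one we know. We keep three of its ideas: queue lengths act as dual variables, the queue length bounds the number of missing labels, and each label-driven job occupies the reviewers for a bounded expected time. Saketos et al.\ \cite{SRP26} obtain $\tilde O(\sqrt{KT})$ regret in a related model with a fixed classifier, finitely many confidence levels and a dynamic programming benchmark. Our comparison of the margin with the confidence radius is the usual one in selective sampling \cite{DGS12}.

\paragraph{Admission control and scheduling.}
Lemma~\ref{lem:price} is a drift-plus-penalty argument \cite{Sto05,Nee10} for MaxWeight scheduling \cite{TE92}. Potentials built from monotone functions of the queue lengths are also classical \cite{ESP05}. We choose a capped function, so that prices stay bounded and the MaxWeight choice stays optimal.

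\paragraph{Linear bandits with delays or batches.}
Counting large confidence widths and then integrating the count goes back to Russo and Van Roy \cite{RV13}; see also \cite[Exercise~19.3]{LS20} and \cite{GSJ22}. Osband and Van Roy \cite{OV14} allow episodic updates at an additive cost. The closest antecedent of Lemma~\ref{lem:count} is the batched potential lemma of Huang et al.\ \cite{HCZ22}, who show that only $O(d)$ sufficiently large batches can be uncertain. We form the batches out of the uncertain jobs themselves, which lets labels return in any order.

Measuring delay by the number of outstanding labels appears in \cite{JGS13}. Additive delay penalties for linear bandits are obtained in \cite{HPF23} by matrix perturbation, and in \cite{SZM26} by phased elimination over a fixed action set. Our lower bound uses the geometrically growing features with which Li, Wang and Zhou \cite{LWZ19} showed that the elliptical potential lemma is tight.

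\section{Model}\label{sec:model}
There are $T\ge3$ periods and $K$ types. In period $t$, independently of the past, a job of type $k$ arrives with probability $\lambda_k(t)$, where $\sum_k\lambda_k(t)\le1$. We call it job $t$. Its type is observed, and its hidden cost $C_t$ is drawn independently from a distribution $\mathcal F_k$. This distribution has mean $c_k$, is sub-Gaussian with variance proxy $\sigma^2$, and has first absolute moment at most $\cmax$, where $\cmax\ge1$.

Write $y^\pm=\max(\pm y,0)$. For $C\sim\mathcal F_k$, let $\ell_k^\pm=\E[C^\pm]$ and $\ell_k=\min(\ell_k^+,\ell_k^-)$, so that $c_k=\ell_k^+-\ell_k^-$. The margin is $\eta=\min(1,\min_k|c_k|)$.

In each period, the platform accepts or rejects the new job and decides whether to admit it for review. It also schedules one of the jobs that were waiting at the start of the period. A scheduled type-$k$ job is reviewed with probability $N(t)\mu_k\in[\mu_0,1]$, where $\mu_0>0$; otherwise it keeps waiting. A review reveals the job's cost. The sequences $\lambda_k(t)$ and $N(t)$ are arbitrary but fixed in advance.

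\subsection{Objective and benchmark}
A job that is reviewed by the end of period $T$ causes no loss. Any other job $t$ causes loss $C_t^+$ if it was accepted and $C_t^-$ if it was rejected. With $\mathcal L$ denoting the total loss, the regret is $\reg(T)=(\E[\mathcal L]-\mathcal L^\star)^+$, where
\begin{equation}\label{eq:fluid}
\mathcal L^\star=\min\Big\{\sum_{t,k}\ell_k\big(\lambda_k(t)-a_k(t)\big)\ :\ 0\le a_k(t)\le\lambda_k(t),\ \ \sum_k\frac{a_k(t)}{N(t)\mu_k}\le1\ \text{ for all }t\Big\}.
\end{equation}
This is the fluid benchmark of \cite{LW25} with the scheduling variables eliminated. Every policy has $\reg(T)\le\cmax T$.

\subsection{Algorithms}\label{sec:algo}
The types are partitioned into $G$ groups, and $g(k)$ is the group of type $k$. Let $\tilde\mu_g$ be the smallest $\mu_k$ in group $g$, and let $\Delta=\max_{t,k}N(t)(\mu_k-\tilde\mu_{g(k)})$.

There are two initially empty queues. The \emph{review queue} holds $Q_g(t)$ jobs of group $g$ at the start of period $t$. The \emph{label-driven queue} holds at most one job. Each algorithm of \cite{LW25} has parameters $\beta>0$ and $\gamma\ge0$. For job $t$ it computes a cost estimate $\hat c(t)$, a confidence radius $\rho(t)$ and an optimistic loss $\bar\ell(t)$, and then acts as follows.
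\begin{itemize}
\item \emph{Classification.} Reject the job if and only if $\hat c(t)>0$.
\item \emph{Admission.} Call the job \emph{ambiguous} if $|\hat c(t)|+\gamma<\rho(t)$.\footnote{In \cite{LW25} the test is $\max(-\cmax,\hat c-\rho)<-\gamma<\gamma<\min(\cmax,\hat c+\rho)$. The two tests agree for $0<\gamma<1$. For $\gamma\ge1$, the bounds below are at least $T$ and so hold for every policy.} If it is ambiguous and the label-driven queue is empty, put it there and set $E(t)=1$. Otherwise, if its group $g$ satisfies $Q_g(t)\le\beta\bar\ell(t)$, put it in the review queue and set $A(t)=1$. Both indicators are zero by default.
\item \emph{Scheduling.} Schedule the label-driven job if one was waiting at the start of the period. Otherwise schedule a job from a group maximizing $\tilde\mu_gQ_g(t)$. The choice within the group will not matter.
\end{itemize}

\paragraph{Notation and conventions.}
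As in \cite{LW25}, $\lesssim$ hides factors that depend only on $\cmax$, $\sigma$, $\mu_0$ and the norm bound $U$ of Section~\ref{sec:context}. We write $c(t)$ and $\ell(t)$ for $c_k$ and $\ell_k$ at the type of job $t$. When no job arrives, all quantities attached to job $t$ are zero. A cost is unobserved until its review, so we may draw it at that moment, or after period $T$ if the job is never reviewed.

\section{Pricing Congestion: From Regret to Confidence Radii}\label{sec:price}
Call period $t$ \emph{accurate} if
\[
|\hat c(t)-c(t)|\le\rho(t)\qquad\text{and}\qquad 0\le\bar\ell(t)-\ell(t)\le3\rho(t).
\]
Let $F$ be the number of inaccurate periods, and let $Z=\sum_gQ_g(T+1)$ be the final backlog. We count the uncertain jobs sent to the two queues by
\[
H(u)=\#\{t:A(t)=1,\ \rho(t)>u\},\qquad M=\#\{t:E(t)=1,\ \rho(t)>(\eta+\gamma)/2\},
\]
and we set $W=\sum_tA(t)\min(1,\rho(t))=\int_0^1H(u)\,du$.

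\begin{lemma}\label{lem:price}
Every algorithm of the form in Section~\ref{sec:algo} satisfies
\[
\reg(T)\lesssim T/\beta+\Delta T+\gamma\ind{\gamma\ge\eta}T+\E[Z+F+W+M].
\]
\end{lemma}

\begin{proof}
Let $\mu_{\max}=\max_k\mu_k$, and define the \emph{price} of group $g$ by
\[
p_g(t)=\pi_g(Q_g(t)),\qquad \pi_g(q)=\min\big(q/\beta,\ \cmax\mu_{\max}/\tilde\mu_g\big).
\]
The cap lies between $\cmax$ and $P=\cmax/\mu_0$. It is chosen so that a group maximizing $\tilde\mu_gQ_g(t)$ also maximizes $\tilde\mu_gp_g(t)$.

Let $p(t)$ be the price of the group of job $t$. Let the refund $s(t)$ be $p_g(t)$ if a group-$g$ job leaves the review queue in period $t$, and zero if none leaves. If job $t$ has type $k$, let $x(t)=\ell_k^+$ if it is accepted and $x(t)=\ell_k^-$ if it is rejected. Then
\begin{equation}\label{eq:loss}
\E[\mathcal L]\le\E\Big[\sum_t(1-A(t))x(t)\Big]+\cmax\E[Z].
\end{equation}
Finally, let $I(t)$ indicate that period $t$ is \emph{exceptional}, meaning that it is inaccurate, has $E(t)=1$, or starts with a nonempty label-driven queue.

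\medskip\noindent\emph{Step 1: admission nearly picks the smaller of loss and price.} We claim that
\begin{equation}\label{eq:arrival}
(1-A(t))x(t)+A(t)p(t)\le\min(\ell(t),p(t))+\gamma\ind{\gamma\ge\eta}+3PA(t)\min(1,\rho(t))+PI(t).
\end{equation}
The left side is at most $P$, so assume that a job arrives and $I(t)=0$. The period is then accurate and the job is not ambiguous. We drop the argument $t$.

If $A=1$, then $p\le\bar\ell\le\ell+3\rho$, so $p-\min(\ell,p)\le\min(P,3\rho)\le3P\min(1,\rho)$.

If $A=0$, then $Q_g/\beta>\bar\ell\ge\ell$, and so $p\ge\ell$. Moreover $x=\ell$ unless $\hat c$ and $c$ lie weakly on opposite sides of zero. In that case
\[
x-\ell\le|c|=|\hat c-c|-|\hat c|\le\rho-|\hat c|\le\gamma,
\]
which also forces $\eta\le\gamma$. This proves \eqref{eq:arrival}.

\medskip\noindent\emph{Step 2: scheduling nearly maximizes the refund.} Let $a$ solve \eqref{eq:fluid}, and condition on the history before period $t$. The constraints of \eqref{eq:fluid} give, again dropping $t$,
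\[
\sum_k\lambda_k\min(\ell_k,p_{g(k)})-\sum_k\ell_k(\lambda_k-a_k)\le\sum_ka_kp_{g(k)}\le\max_kN\mu_kp_{g(k)}\le\max_gN\tilde\mu_gp_g+P\Delta .
\]
The last maximum is at most the conditional mean of $s(t)$ if the label-driven queue is empty, and at most $P$ otherwise. Hence
\begin{equation}\label{eq:service}
\E[\min(\ell(t),p(t))]\le\sum_k\ell_k(\lambda_k(t)-a_k(t))+\E[s(t)]+P\Delta+P\E[I(t)].
\end{equation}

\noindent\emph{Step 3: payments nearly cover refunds.} The potential $\sum_g\sum_{0\le q<Q_g(t)}\pi_g(q)$ starts at zero and is never negative. Process the admission of period $t$ before its departure. The admission raises the potential by $A(t)p(t)$. A departure from group $g$ lowers it by at least $\pi_g(Q_g(t)-1)\ge s(t)-1/\beta$. Therefore
\begin{equation}\label{eq:balance}
\sum_ts(t)\le\sum_tA(t)p(t)+T/\beta .
\end{equation}

\noindent\emph{Step 4: exceptional periods are few.} An ambiguous job in an accurate period has $\eta\le|c|\le|\hat c|+\rho<2\rho-\gamma$. Thus $\sum_tE(t)\le M+F$. The label-driven queue is emptied at most this many times, and each period that starts with it nonempty empties it with probability at least $\mu_0$. So
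\[
\E\Big[\sum_tI(t)\Big]\le\E[F]+(1+1/\mu_0)\,\E[M+F].
\]

Now sum \eqref{eq:arrival} over $t$, take expectations, and apply \eqref{eq:service} and \eqref{eq:balance}. The payments $A(t)p(t)$ cancel, leaving
\[
\E\Big[\sum_t(1-A(t))x(t)\Big]\le\mathcal L^\star+\frac T\beta+P\Delta T+\gamma\ind{\gamma\ge\eta}T+3P\E[W]+2P\E\Big[\sum_tI(t)\Big].
\]
The lemma follows from \eqref{eq:loss} and Step 4.
\end{proof}

\begin{remark}
\bacid\ uses singleton groups, $\hat c=c$, $\bar\ell=\ell$, $\rho=\gamma=0$ and $\beta=\sqrt{T/K}$. All terms containing $P$ vanish, and $Z\le K(\beta\cmax+1)$. This gives its regret bound $O(\sqrt{KT}+K)$.
\end{remark}

\section{\olbacid: Learning Each Type Separately}\label{sec:finite}
This section illustrates Lemma~\ref{lem:price} and is not needed for the main theorem. \olbacid\ uses singleton groups, $\beta=\sqrt{T/K}$ and $\gamma=(K\ln T/T)^{1/3}$. Suppose that $n$ jobs of the same type as job $t$ were reviewed before period $t$, and let $\hat\ell^\pm$ be the sample means of $C^\pm$ over them. The algorithm sets
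\[
\hat c(t)=\hat\ell^+-\hat\ell^-,\qquad\rho(t)=\sigma\sqrt{8\ln t/n},\qquad\bar\ell(t)=\min\big(\cmax,\ \min(\hat\ell^+,\hat\ell^-)+\sqrt2\rho(t)\big),
\]
with $\hat\ell^\pm=0$ and $\rho(t)=\infty$ if $n=0$.

\begin{theorem}\label{thm:finite}
\olbacid\ has $\reg(T)\lesssim\sqrt{KT\ln T}+\min\big(K\ln T/\eta^2,\ T^{2/3}(K\ln T)^{1/3}\big)$.
\end{theorem}

\begin{proof}
The minimum equals $K\ln T/\max(\eta,\gamma)^2$, which is $\gamma T$ when $\gamma\ge\eta$. So we may assume $\gamma<1$. Then $\beta\ge1$ and $Z\le K(\beta\cmax+1)\lesssim\sqrt{KT}$.

The variables $C^\pm$ have variance proxy $2\sigma^2$; see \eqref{eq:subg} below. For a fixed type and $n\ge1$, the Chernoff bound shows that each of the three events $|\hat c-c|>\rho$ and $|\hat\ell^\pm-\ell^\pm|>\sqrt2\rho$ has probability at most $2t^{-4}$. By a union bound over $n<t$, period $t$ is inaccurate with probability at most $6t^{-3}$. Hence $\E[F]\lesssim1$.

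A job has $\rho(t)>u$ only if $n\le8\sigma^2\ln T/u^2$. When the last such job of a type joins a queue, each earlier one in that queue has been reviewed or is still waiting. Therefore
\[
H(u)\le K\Big(\frac{8\sigma^2\ln T}{u^2}+\beta\cmax+2\Big),\qquad M\le K\Big(\frac{32\sigma^2\ln T}{(\eta+\gamma)^2}+1\Big).
\]
Since also $H(u)\le T$, we get $W\lesssim K\beta+\int_0^\infty\min(T,K\ln T/u^2)\,du\lesssim\sqrt{KT\ln T}$. Lemma~\ref{lem:price} completes the proof.
\end{proof}

\section{\colbacid: Contextual Learning through a Queue}\label{sec:context}
Now type $k$ has a known feature vector $\phi_k\in\mathbb R^d$, and $\ell_k^\pm=\phi_k^\top\theta^\pm$ for unknown vectors $\theta^\pm$. All these vectors have Euclidean norm at most a known $U\ge1$. Let $\phi(t)$ be the feature vector of job $t$, and write $\|y\|_V=\sqrt{y^\top Vy}$.

\subsection{Algorithm, theorem and proof}
With sums over the jobs $j$ reviewed before period $t$, define
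\begin{align*}
V(t)&=U^2I_d+\sum_j\phi(j)\phi(j)^\top, & \hat\theta^\pm(t)&=V(t)^{-1}\sum_j\phi(j)C_j^\pm,\\
w(t)&=\|\phi(t)\|_{V(t)^{-1}}, & B(t)&=\sigma\sqrt{2d\ln(2tT)}+U^2 .
\end{align*}
The matrices $V(t)$ increase with $t$ and satisfy $U^2I_d\preceq V(t)\preceq tU^2I_d$. In particular $w(t)\le1$.

\colbacid\ uses $\beta=\sqrt{T/(Gd^{3/2})}$ and $\gamma=(d^{5/2}\ln^2T/T)^{1/3}$. It obtains its confidence bounds by optimizing over the ellipsoids $\|\theta-\hat\theta^\pm(t)\|_{V(t)}\le B(t)$.\footnote{Our $V(t)$ and $B(t)$ are $\bar V_{t-1}$ and $B_\delta(t-1)$ of \cite{LW25}, at the prescribed values $\xi=U^2$ and $\delta=1/(2T)$.} With $\hat\ell^\pm=\phi(t)^\top\hat\theta^\pm(t)$, the result in closed form is
\[
\hat c(t)=\hat\ell^+-\hat\ell^-,\qquad\rho(t)=2B(t)w(t),\qquad\bar\ell(t)=\min(\hat\ell^+,\hat\ell^-)+B(t)w(t).
\]
The definition in \cite{LW25} does not truncate $\bar\ell(t)$ at $\cmax$, although the queue-length bound there presumes this truncation. Our results hold with or without it.

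\begin{theorem}\label{thm:main}
\colbacid\ has
\[
\reg(T)\lesssim\Delta T+\min\Big(\frac{d^{5/2}\ln^2T}{\eta^2},\ d^{5/6}(T\ln T)^{2/3}\Big)+d^{3/4}\sqrt{GT\ln T}+d\sqrt T\ln T .
\]
\end{theorem}

The last term is absorbed by \eqref{eq:printed} when $G\ge\ln T$. It is also absorbed when $d\ge T^{1/3}$, unless \eqref{eq:printed} is trivial. In the remaining range with $d\ge3$ it cannot be removed, as the next result shows (proof in Appendix~\ref{app:lower}).

\begin{proposition}\label{prop:lower}
For all sufficiently large $T$, all $3\le d\le T^{1/3}$ and all $1\le G\le\ln T$, there is an instance with $\cmax=\sigma=1$, $U=2$, $\mu_0=\eta=1/4$ and $\Delta=0$ on which \colbacid\ has $\reg(T)\ge d\sqrt T\ln T/192$.
\end{proposition}

For $d=3$ and $G=1$, the expression \eqref{eq:printed} is only $O(\sqrt{T\ln T})$ on these instances.

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:price} and two more lemmas, proved in Sections~\ref{sec:count} and~\ref{sec:conf}. The first of them holds on every sample path.

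\begin{lemma}\label{lem:count}
Let $J$ be a set of admitted jobs $j$ with $w(j)\ge\varepsilon>0$. Let $D$ be an integer such that at most $D$ of them are waiting at the end of any period. Then, for every integer $r\ge2$,
\[
|J|<rd\big(D+\lceil T^{1/r}/\varepsilon^2\rceil\big).
\]
\end{lemma}

\begin{lemma}\label{lem:conf}
With probability at least $1-\sqrt{2/T}$, all periods are accurate.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The minimum in the theorem is $\Gamma=d^{5/2}\ln^2T/\max(\eta,\gamma)^2$, which equals $\gamma T$ when $\gamma\ge\eta$. Also $T/\beta=d^{3/4}\sqrt{GT}$. The claim is therefore trivial unless $\gamma<1<\beta$, which we assume. In particular $d\le T^{2/5}$.

By Lemma~\ref{lem:price}, it remains to bound $Z$, $F$, $M$ and $W$. Each is at most $T$, so the failure event of Lemma~\ref{lem:conf} contributes $O(\sqrt T)$. Assume from now on that $F=0$.

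Let $B=B(T)\lesssim\sqrt{d\ln T}$. Accuracy gives $\bar\ell(t)\le\cmax+6B$, so the review queue never holds more than $D=G\lceil\beta(\cmax+6B)+1\rceil$ jobs. Thus
\[
Z\le dD\lesssim d^{3/2}G\beta\sqrt{\ln T}=d^{3/4}\sqrt{GT\ln T}.
\]

A job with $\rho(t)>u$ has $w(t)\ge u/(2B)$. The label-driven queue holds at most one job, so Lemma~\ref{lem:count} with $r=\lceil\ln T\rceil$ gives
\[
M\lesssim d^2\ln^2T/(\eta+\gamma)^2\le\Gamma .
\]
For the review queue, the same lemma gives $H(u)\lesssim rd\,(D+T^{1/r}d\ln T/u^2)$. We take $r=\lceil\ln T\rceil$ for $u\le1/\ln T$ and $r=20$ for larger $u$. Since $H(u)\le T$,
\begin{align*}
W&\lesssim\int_0^{1/\ln T}\Big(dD\ln T+\min\Big(T,\frac{d^2\ln^2T}{u^2}\Big)\Big)du+\int_{1/\ln T}^1\Big(dD+\frac{d^2T^{1/20}\ln T}{u^2}\Big)du\\
&\lesssim dD+d\sqrt T\ln T+d^2T^{1/20}\ln^2T .
\end{align*}
The last term is at most $dT^{9/20}\ln^2T\lesssim d\sqrt T$, which completes the proof.
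\end{proof}

\begin{corollary}\label{cor:worst}
Group the types by splitting the values $\mu_k\max_tN(t)\in(0,1]$ into intervals of length $\zeta=d^{2/3}T^{-1/3}$. Then \colbacid\ has $\reg(T)\lesssim d^{5/6}(T\ln T)^{2/3}$.
\end{corollary}

\begin{proof}
We may assume $\gamma<1$, so that $\zeta\le1$ and $d\ln^2T\le T$. Substitute $\Delta\le\zeta$ and $G\le2/\zeta$ into Theorem~\ref{thm:main}. The inequality $d\ln^2T\le T$ handles its last term.
\end{proof}

\subsection{Counting uncertain jobs under queueing delays (Lemma~\ref{lem:count})}\label{sec:count}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $m=\lceil T^{1/r}/\varepsilon^2\rceil$. If the bound fails, then $J$, listed in order of arrival, contains $rd$ consecutive blocks of $D+m$ jobs each.

Take a block whose first and last jobs arrive in periods $t_1$ and $t_2$. At most $D$ of its jobs are waiting at the end of period $t_2$, so at least $m$ are reviewed during periods $t_1,\dots,t_2$. Each such job $j$ contributes $\phi(j)\phi(j)^\top$ to $V(t_2+1)-V(t_1)$, and it has $\phi(j)^\top V(t_1)^{-1}\phi(j)\ge w(j)^2\ge\varepsilon^2$. So the positive semidefinite matrix
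\[
S=V(t_1)^{-1/2}\big(V(t_2+1)-V(t_1)\big)V(t_1)^{-1/2}
\]
has trace at least $m\varepsilon^2$, and
\[
\frac{\det V(t_2+1)}{\det V(t_1)}=\det(I_d+S)\ge1+\operatorname{tr}S\ge1+T^{1/r}.
\]
The blocks occupy disjoint time intervals. Hence $\det V(T+1)/\det V(1)\ge(1+T^{1/r})^{rd}>(1+T)^d$, which contradicts $V(T+1)\preceq(1+T)V(1)$.
\end{proof}

\subsection{Accuracy of the estimates (Lemma~\ref{lem:conf})}\label{sec:conf}
\begin{fact}[{\cite[Theorem~2]{APS11}}]\label{fact:aps}
Let $(\mathcal H_s)$ be a filtration, let $X_s\in\mathbb R^d$ be $\mathcal H_{s-1}$-measurable, and let $y_s$ be $\mathcal H_s$-measurable. Suppose that, given $\mathcal H_{s-1}$, the noise $y_s-X_s^\top\theta$ is centered and sub-Gaussian with variance proxy $R^2$. Let $\xi>0$, $\alpha\in(0,1)$ and $V_n=\xi I_d+\sum_{s\le n}X_sX_s^\top$. With probability at least $1-\alpha$, for all $n\ge0$,
\[
\Big\|V_n^{-1}\sum_{s\le n}X_sy_s-\theta\Big\|_{V_n}\le R\sqrt{\ln\det(V_n/\xi)+2\ln(1/\alpha)}+\sqrt\xi\,\|\theta\|_2 .
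\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $X_s$ be the feature vector of the job reviewed in period $s$, and let $y_s$ be the positive or the negative part of its cost. Both are zero if there is no review. Let $\mathcal H_{s-1}$ contain everything that happens before that cost is drawn.

Let $R^2$ be a variance proxy for $C^\pm$ under every $\mathcal F_k$. Apply Fact~\ref{fact:aps} to both signs, with $\xi=U^2$ and $\alpha=(2T)^{-1/2}$. Since $\det(V(t)/U^2)\le t^d$, with probability at least $1-\sqrt{2/T}$ we have
\begin{equation}\label{eq:conf}
\|\hat\theta^\pm(t)-\theta^\pm\|_{V(t)}\le R\sqrt{d\ln(2tT)}+U\|\theta^\pm\|_2\qquad\text{for all }t.
\end{equation}
We may take $R^2=2\sigma^2$, by the symmetrization argument of \cite{Kon14} that \cite{LW25} also use. Indeed, if $f$ is $1$-Lipschitz and $C'$ is an independent copy of $C$, then Jensen's inequality and symmetry give, for all real $v$,
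\begin{equation}\label{eq:subg}
\E\, e^{v(f(C)-\E f(C))}\le\E\cosh\big(v(f(C)-f(C'))\big)\le\E\cosh\big(v(C-C')\big)\le e^{v^2\sigma^2}.
\end{equation}
The right side of \eqref{eq:conf} is then at most $B(t)$. By the Cauchy--Schwarz inequality, both estimates $\hat\ell^\pm$ have error at most $B(t)w(t)=\rho(t)/2$. This implies accuracy.
\end{proof}

\section{Conclusion}
The regret upper bounds of Lykouris and Weng follow from one pricing inequality and a count of uncertain jobs. For a linear model, the count depends on the queue only through its maximum length. Two questions remain open.
\begin{itemize}
\item Proposition~\ref{prop:lower} concerns \colbacid\ only. Can a different algorithm achieve \eqref{eq:printed} for every $G$?
\item A backlog of $D$ jobs adds $O(dD)$ to our regret bound. For a fixed action set, the delay penalty can be free of the dimension \cite{SZM26}. Is this possible when the learner can only choose among arriving jobs?
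\end{itemize}

\appendix
\section{Necessity of the extra logarithm (Proposition~\ref{prop:lower})}\label{app:lower}
This appendix is not used in any upper bound. In the instance below, slightly less valuable jobs keep a large exploration bonus for the whole horizon and crowd the better jobs out of the queue.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
All asymptotic statements are for $T\to\infty$, uniformly over the allowed $d$ and $G$. Let
\[
b=\sqrt{d\ln T},\qquad h=\frac{b^2}{24\sqrt T},\qquad\omega=\frac{\ln T}{2T},\qquad m=d-2,\qquad\varepsilon_t=e^{-\omega(T-t)/2}\in[T^{-1/4},1].
\]
Then $b\to\infty$ and $h\to0$.

\medskip\noindent\emph{The instance.} Let $e_1,\dots,e_d$ be the standard basis. Job $t$ is equally likely to be \emph{plain}, with feature vector $e_1$, or \emph{novel}, with feature vector $e_2+\varepsilon_te_{i(t)}$, where $i(t)=3+(t\bmod m)$. Its cost is $1$ with probability $1/2$. It is $-1$ with probability $1/4$ for a plain job and $1/4-h$ for a novel job, and it is $0$ otherwise. Thus
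\[
\theta^+=(e_1+e_2)/2,\qquad\theta^-=e_1/4+(1/4-h)e_2,\qquad\eta=1/4 .
\]
Plain jobs have $\ell=1/4$, and novel jobs have $\ell=1/4-h$. Set $N(t)=1$ and $\mu_k=1/4$ for all types. The types above form one group, and each other group consists of a copy of the plain type that never arrives.

Let $\mathcal G_t$ be the event that $\|\hat\theta^\pm(t)-\theta^\pm\|_{V(t)}\le B(t)/2$ for both signs. It is determined before period $t$. Since $C^\pm\in[0,1]$, Hoeffding's lemma allows $R=1/2$ in \eqref{eq:conf}. Also $\|\theta^\pm\|_2\le U/2$. So all the events $\mathcal G_t$ hold together with probability at least $1-\sqrt{2/T}$. On $\mathcal G_t$, the untruncated optimistic loss satisfies
\[
\tfrac12B(t)w(t)\le\bar\ell(t)-\ell(t)\le\tfrac32B(t)w(t).
\]
For large $T$ we also have $b\le B(t)\le4b$ for all $t\le T$.

\medskip\noindent\emph{Novel jobs look better than plain ones.} Suppose job $t$ is novel, and let $i=i(t)$. Only the novel jobs $t-m,t-2m,\dots$ can have contributed to the diagonal entry $V(t)_{ii}$. Since $\varepsilon_t^2/(\omega m)\ge2T^{1/6}/\ln T\to\infty$,
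\[
V(t)_{ii}\le4+\varepsilon_t^2\sum_{j\ge1}e^{-\omega mj}\le4+\frac{\varepsilon_t^2}{\omega m}\le\frac{2\varepsilon_t^2}{\omega m}.
\]
By the Cauchy--Schwarz inequality and $m\ge d/3$, we get $w(t)^2\ge\varepsilon_t^2/V(t)_{ii}\ge\omega m/2\ge b^2/(16T)$. Hence $B(t)w(t)/2\ge3h$, and on $\mathcal G_t$ the job has $\bar\ell(t)\ge1/4+2h$.

Call a plain job \emph{late} if at least $T/16$ plain jobs were reviewed before its arrival. A late job has $w(t)\le4/\sqrt T$, so $\rho(t)\le32b/\sqrt T\le\min(h,\gamma)$ for large $T$. It is therefore not ambiguous, and on $\mathcal G_t$ it has $\bar\ell(t)\le1/4+h$. Truncation at $\cmax=1$ affects neither of these two bounds on $\bar\ell(t)$.

\medskip\noindent\emph{Few plain jobs are admitted.} Let $X(t)$ be the total number of waiting jobs at the start of period $t$. Put $z=\beta(1/4+2h)\le\sqrt T$ and $Y(t)=(z-X(t))^+$.

The increment $X(t+1)-X(t)$ lies in $\{-1,0,1\}$, and its conditional mean given the past is always at least $-1/4$. If $Y(t)>0$ and $\mathcal G_t$ holds, a novel job would be admitted to one of the queues, so this mean is at least $1/4$. Using $Y(t+1)^2\le\big(Y(t)-(X(t+1)-X(t))\big)^2$, we obtain
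\[
\E[Y(t+1)^2]-\E[Y(t)^2]\le-\tfrac12\E[Y(t)]+z\Pr(\mathcal G_t^c)+1\le-\tfrac12\E[Y(t)]+3 .
\]
Summing over $t$ gives $\sum_t\E[Y(t)]\le2z^2+6T\le8T$.

On $\mathcal G_t$, a late job is admitted only if $X(t)\le\beta(1/4+h)+1$, which implies $Y(t)\ge\beta h-1$. Here $\beta h\ge\sqrt{\ln T}/24\to\infty$. By Markov's inequality, the expected number of admitted late jobs is at most $8T/(\beta h-1)+\sqrt{2T}=o(T)$.

The other admitted plain jobs number at most $T/16+1+\max_tX(t)$. When all the events $\mathcal G_t$ hold, $\max_tX(t)\le\beta(1+6b)+2=o(T)$. So for large $T$, at most $T/8$ plain jobs are admitted in expectation.

\medskip\noindent\emph{The regret.} Let $\Lambda=\sum_t\E[\ell(t)]$. Devoting all capacity to plain jobs in \eqref{eq:fluid} gives $\mathcal L^\star\le\Lambda-T/16$. The algorithm reviews at most $T/4$ jobs in expectation, and each unreviewed job $t$ has expected loss at least $\ell(t)$. Therefore
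\[
\E[\mathcal L]\ge\Lambda-\Big(\frac14-h\Big)\frac T4-h\,\frac T8\ge\mathcal L^\star+\frac{hT}8=\mathcal L^\star+\frac{d\sqrt T\ln T}{192}.\qedhere
\]
\end{proof}

\begin{remark}
The number of types in this instance grows with $T$, and it must. If the hidden constant may depend on $K$, then \eqref{eq:printed} holds as printed. After $n$ reviews of the type of job $t$, we have $V(t)\succeq(n+1)\phi(t)\phi(t)^\top$, so $w(t)^2\le1/(n+1)$. Counting type by type as in Section~\ref{sec:finite} then gives $H(u)\le K(4B^2/u^2+D)$. In the proof of Theorem~\ref{thm:main}, this yields $W\le KD+4B\sqrt{KT}$, which is $O(d\sqrt{GT\ln T})$ for fixed $K$.
\end{remark}

\end{document}
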